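# Converting VC dimension into approximation power: fully connected deep neural network regression estimates without a bound on the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares over fully connected deep neural networks (DNNs) with sigmoid activation attains the minimax rate for hierarchical composition models, up to logarithmic factors, provided the weights are bounded. Without such a bound the variance is controlled by the VC dimension, whose order is unknown for these networks. We show that the same unknown number also controls the bias.

Let the activation function be continuous and satisfy two mild conditions, which hold for the sigmoid, tanh, softplus, GELU and ReLU. Suppose that the networks of some size shatter $V$ points with $O(b)$-bit coordinates. Then networks that are deeper by a factor $O(b)$ and wider by a factor $O(b^2)$ approximate every hierarchical composition model uniformly with error $O(\max V^{-p/K})$. Here $p\ge1$ and $K$ are the smoothness and the input dimension of a component. This is a converse to the VC lower bound for approximation.

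We apply it to least squares over sigmoid networks with arbitrary real weights, with rounded covariates and a size chosen by sample splitting. This estimator attains the rate $\max n^{-2p/(2p+K)}$, up to a power of $\ln n$, on a set of sample sizes of lower logarithmic density at least $1/7$. For all sample sizes the rate is obtained only under a doubling condition on the VC dimension, which we do not verify.

## 1 Introduction

Rates of convergence for DNNs are usually derived from two separate calculations. An explicit construction bounds the approximation error, and a count of parameters bounds the stochastic error. For smooth activation functions the two are only known to match when the weights are restricted. This article links the two errors directly, so that neither has to be evaluated.

### 1.1 Nonparametric regression

Let $(\mathbf X,Y),(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$ be independent and identically distributed with values in $\mathbb R^d\times\mathbb R$. An estimator $m_n$ of the regression function $m(\mathbf x)=\mathrm E\{Y\mid\mathbf X=\mathbf x\}$ is judged by $\mathrm E\|m_n-m\|^2$, where
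$$\|f\|^2=\int|f(\mathbf x)|^2\,{\Pr}_{\mathbf X}(d\mathbf x).$$
See [7] for background.

### 1.2 Neural networks

For $\sigma:\mathbb R\to\mathbb R$, let $\mathcal F(L,r)$ consist of all functions
$$f=\Phi_{L+1}\circ\sigma\circ\Phi_L\circ\dots\circ\sigma\circ\Phi_1. \tag{1}$$
Here $\sigma$ acts componentwise, and $\Phi_1:\mathbb R^d\to\mathbb R^r$, $\Phi_2,\dots,\Phi_L:\mathbb R^r\to\mathbb R^r$ and $\Phi_{L+1}:\mathbb R^r\to\mathbb R$ are affine maps with **arbitrary real coefficients**. These are the fully connected DNNs with $L$ hidden layers of width $r$.

**Definition 1.** A continuous function $\sigma$ is *admissible* if

1. it has a nonzero derivative at some point $x_0$, and
2. for some $e_0,e_1,e_2\in\mathbb R$, the function $S(x)=e_0+e_1\sigma(x)+e_2\sigma(x+1)$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

The sigmoid $1/(1+e^{-x})$ is admissible. So are tanh, arctan, softplus, GELU, SiLU, ELU and ReLU.

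### 1.3 Least squares estimator

Covariates enter the network with finitely many digits. For $b\in\mathbb N$ put
$$G_b=2^{-b}\mathbb Z\cap[-2^b,2^b),$$
a set of $2^{2b+1}$ numbers. Let $Q_b(u)$ be the largest element of $G_b$ not exceeding $\max\{u,-2^b\}$. On vectors, $Q_b$ acts componentwise.

Put $n_1=\lceil n/2\rceil$ and $\beta=\lceil\ln n\rceil$. For each $\mathbf k=(b,L,r)\in\{1,\dots,n\}^3$, let $\tilde m_{\mathbf k}\in\mathcal F(L,r)$ be any measurably chosen network whose empirical risk
$$\frac1{n_1}\sum_{i=1}^{n_1}|\tilde m_{\mathbf k}(Q_b\mathbf X_i)-Y_i|^2$$
is within $1/n$ of the infimum over $\mathcal F(L,r)$. With $T_\beta$ denoting truncation to $[-\beta,\beta]$, set
$$m_{\mathbf k}=T_\beta\circ\tilde m_{\mathbf k}\circ Q_b,\qquad m_n=m_{\hat{\mathbf k}},\qquad \hat{\mathbf k}\in\arg\min_{\mathbf k}\sum_{i>n_1}|m_{\mathbf k}(\mathbf X_i)-Y_i|^2. \tag{2}$$
Weights and hidden activations are neither rounded, bounded nor penalized.

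### 1.4 Curse of dimensionality

**Definition 2.** Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. A function $g:\mathbb R^K\to\mathbb R$ is *$(p,C)$-smooth* if its partial derivatives of orders $0,\dots,q$ are bounded by $C$, and those of order $q$ are Hölder continuous with exponent $s$ and constant $C$.

For such functions of $d$ variables the minimax rate is $n^{-2p/(2p+d)}$ [18], which is slow for large $d$. The following model from [10, 12] avoids this.

**Definition 3.** Fix $C>0$ and a finite set $\mathcal P\subset[1,\infty)\times\mathbb N$. The class $\mathcal H(0,\mathcal P)$ consists of the coordinate functions on $\mathbb R^d$. For $\ell\ge1$, the class $\mathcal H(\ell,\mathcal P)$ of *hierarchical composition models* consists of all functions $g(f_1,\dots,f_K)$ with $(p,K)\in\mathcal P$, a $(p,C)$-smooth $g:\mathbb R^K\to\mathbb R$, and $f_1,\dots,f_K\in\mathcal H(\ell-1,\mathcal P)$.

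Since $p\ge1$, all components are Lipschitz continuous. We write
$$\gamma=\min_{(p,K)\in\mathcal P}\frac pK,\qquad\kappa=\frac1{2\gamma+1},\qquad\text{so that}\quad\max_{(p,K)\in\mathcal P}n^{-\frac{2p}{2p+K}}=n^{-2\gamma\kappa}=n^{\kappa-1}. \tag{3}$$
By [18], this rate cannot be improved if the minimum is attained by a pair with $K\le d$.

### 1.5 Related results for DNNs

Rates of the form (3), up to logarithms, were obtained for sparse networks by Bauer and Kohler [5] and Schmidt-Hieber [17]. Kohler and Langer [10] reached them with fully connected ReLU networks. They need no bound on the weights, because the VC dimension of ReLU networks is known [2].

Langer [12] carried the result over to fully connected sigmoid networks of fixed depth, at the price of a bound $n^c$ on the weights. Her theorem is our starting point. Liu, Wang, Wu and Zhang [14] treat Sobolev classes with further smooth activation functions, again under a polynomial weight bound.

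A class of VC dimension $V$ cannot approximate all $(p,C)$-smooth functions of $K$ variables with an error of smaller order than $V^{-p/K}$ [16, 19]. For ReLU networks this bound is matched by constructions based on bit extraction [15, 20]. Those constructions use the particular mechanism by which ReLU networks shatter points.

### 1.6 Fully connected DNNs with arbitrary weights

**Definition 4.** A class $\mathcal F$ *shatters* the pairs $(\mathbf x_i,y_i)$, $0\le i<V$, if for every index set $I$ some $f\in\mathcal F$ satisfies $f(\mathbf x_i)\ge y_i$ exactly for $i\in I$. Let $V_b(L,r)$ be the largest number of pairs in $G_b^d\times G_b$ that is shattered by one of the classes $\mathcal F(1,r),\dots,\mathcal F(L,r)$.

Thus $V_b(L,r)$ is a VC dimension of subgraphs on a grid. It is nondecreasing in $L$ and $r$, and $1\le V_b(L,r)\le2^{(d+1)(2b+1)}$.

Karpinski and Macintyre [8] proved that a feedforward network with $W$ parameters and $k$ sigmoid units, followed by a threshold, has VC dimension $O((Wk)^2)$; see also [1, Theorem 8.13]. Regard $y$ as a further input of the threshold unit. Since $W=O(Lr^2)$ and $k=Lr$, the sigmoid satisfies
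$$V_b(L,r)\le c_0(Lr)^A\qquad\text{for all }b,L,r \tag{P}$$
with $A=6$.

The classical lower bound is only of order $W^2$ [11], and the gap is still open. Nearly linear upper bounds are known for one hidden layer with discrete inputs [4]. Li, Reichman, Williams and Wu [13] describe how little is understood about deeper networks with unrestricted weights. Frijio's counterexample to the real $\tau$-conjecture [6] is a further reason not to presume that they behave like piecewise polynomial networks.

This gap costs a power of $n$. Combining [8] with the approximation theorem of [12] gives the exponent $2p/(2p+3K)$ in place of $2p/(2p+K)$. Emulating the deep narrow ReLU networks of [10] by sigmoid networks [21] improves this only to $2p/(2p+2K)$.

### 1.7 Main result in this article

We show that the ability to shatter grid points can always be turned into approximation power, whatever its cause. The difficulty is that the shattered points may lie anywhere in the grid, so that listing them takes more memory than they provide. We overcome this by letting the shattered points store each other's coordinates.

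Consequently, the bias of a network is bounded in terms of the VC dimension of a slightly smaller network. Under (P), these two networks often have comparable VC dimensions. At those scales the estimator (2) attains the rate (3) up to logarithms.

Storing addresses recursively is a familiar device, for instance in multi-level page tables. For Boolean circuits, the principle that counting bounds are nearly attained goes back to Lupanov, and Kasim-Zade [9] extended it to infinite bases. That work is cited from memory, and we have not compared its method with ours.

### 1.8 Notation and outline

We write $H=\mathbf 1_{[0,\infty)}$ and use the usual multi-index notation. Throughout, $\ell,a\in\mathbb N$ are fixed. The letter $c$ and the symbol $O(\cdot)$ stand for constants that may change from line to line. They depend only on $\sigma,d,\ell,\mathcal P,C,a$ and on the fixed parameters of Theorem 1.

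Section 2 states the statistical result. Section 3 contains the approximation theorem, and Section 4 derives the statistical result from it.

## 2 Main result

The *lower logarithmic density* of $\mathcal N\subseteq\mathbb N$ is
$$\liminf_{n^*\to\infty}\frac1{\ln n^*}\sum_{n\in\mathcal N,\ n\le n^*}\frac1n.$$

**Theorem 1.** *Let $\sigma$ be admissible and satisfy (P) with some $A\ge1$, and let $0<\rho<1/A$. Fix $c_1,c_2>0$, and consider all distributions with*
$$\operatorname{supp}(\mathbf X)\subseteq[-a,a]^d,\qquad\mathrm E\exp(c_1Y^2)\le c_2,\qquad m\in\mathcal H(\ell,\mathcal P).$$
*The following bounds hold uniformly over these distributions and over the choice of the approximate minimizers in (2).*

**a)** *There are a number $\nu$, depending only on $A$ and $\rho$, and a set $\mathcal N$ of lower logarithmic density at least $\rho$ such that*
$$\mathrm E\|m_n-m\|^2\le c\,(\ln n)^\nu\max_{(p,K)\in\mathcal P}n^{-\frac{2p}{2p+K}}\qquad(n\in\mathcal N). \tag{4}$$

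**b)** *For every $\varepsilon>0$ there is a depth $L^*$, independent of $n$, with the following property. If only depths $L\le L^*$ are admitted in (2), then (4) holds with $n^\varepsilon$ in place of $(\ln n)^\nu$ on a set of lower logarithmic density at least $\rho$.*

**c)** *If in addition $V_b(2r,2r)\le c_3V_b(r,r)$ for all $b$ and $r$, then (4) holds for all $n\ge2$, with $\nu$ depending on $c_3$.*

**Remark 1.** For the sigmoid, and hence for tanh, parts a) and b) hold unconditionally with $\rho=1/7$. The estimator in a) uses no knowledge of $\ell$, $\mathcal P$ or $C$. Part b) corresponds to the fixed depth in [12].

**Remark 2.** The theorem does not settle the sigmoid case for all $n$. The set $\mathcal N$ is not explicit, and we cannot exclude sudden jumps of the VC dimension. The assumption in c) excludes such jumps but permits any polynomial order of growth. The proof also needs the rounding of the covariates, and it says nothing about computing the minimizers.

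## 3 Approximation of hierarchical composition models by DNNs

Define the worst-case uniform approximation error
$$\mathcal E(L,r)=\sup_{m\in\mathcal H(\ell,\mathcal P)}\ \inf_{f\in\mathcal F(L,r)}\ \sup_{\mathbf x\in[-a,a]^d}|f(\mathbf x)-m(\mathbf x)|.$$
The next theorem holds at every network size and does not assume (P).

**Theorem 2.** *Let $\sigma$ be admissible.*

**a)** *There is a constant $c_4\ge1$ such that for all $b,L,r,t\in\mathbb N$ with $t\le b$, and all integers*
$$L'\ge c_4\,L\,b/t,\qquad r'\ge c_4\,2^t\,b^2\,r,$$
*we have*
$$\mathcal E(L',r')\le c_4\big(2^t\,V_b(L,r)\big)^{-\gamma}.$$

**b)** *There is a constant $c_5>0$ such that, if $(p,K)\in\mathcal P$, $K\le d$ and $V_b(L,r)<2^{bK}$, then*
$$\mathcal E(L,r)\ge c_5\,V_b(L,r)^{-p/K}.$$

Part b) is the known lower bound [16, 19], included for comparison. Suppose that (P) holds and that $\gamma$ is attained with $K\le d$. Taking $t=1$ and $b=\lceil\log_2(c_0(Lr)^A)\rceil+1$, we obtain
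$$\frac1{c_4}\,\mathcal E\big(\lceil c_4bL\rceil,\lceil2c_4b^2r\rceil\big)\ \le\ V_b(L,r)^{-\gamma}\ \le\ \frac1{c_5}\,\mathcal E(L,r).$$
So the optimal approximation error and the VC dimension on the grid determine each other, up to logarithmic factors in the network size.

The proof uses three lemmas. A *mixed network* is a network as in (1), with any number of inputs and outputs, in which each neuron applies $\sigma$, $H$ or the identity. Composing mixed networks adds their depths, and running them in parallel adds their widths. Identity neurons carry values through layers.

**Lemma 1.** *Let $F:\mathbb R^d\to\mathbb R$ be a mixed network with $L$ hidden layers of width $r$, and let $D\subset\mathbb R^d$ be bounded. Suppose that for some $\eta>0$, no $H$-neuron receives an argument in $(-\eta,0)$ when the input lies in $D$. Then $F$ is a uniform limit on $D$ of functions in $\mathcal F(L,2r)$.*

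**Proof.** As $\lambda\to\infty$, we have $S(\lambda^2u+\lambda)\to H(u)$ uniformly on $\mathbb R\setminus(-\eta,0)$. We also have
$$\lambda\,\frac{\sigma(x_0+u/\lambda)-\sigma(x_0)}{\sigma'(x_0)}\to u$$
uniformly on bounded sets. Both expressions are affine functions of at most two $\sigma$-neurons.

Substitute them for the $H$-neurons and identity neurons, one layer at a time and starting with the last layer. When layer $s$ is treated, the later layers already form a continuous map. The arguments of layer $s$ are still those of $F$, so they are bounded on $D$ and satisfy the assumption. Hence a sufficiently large $\lambda$, chosen separately for each layer, makes the change of the output on $D$ as small as we wish. $\square$

The second lemma is the usual extraction of digits, cf. [2, 3].

**Lemma 2.** *Let $B,t\in\mathbb N$. There is a mixed network with $\lceil B/t\rceil$ hidden layers of width $2^t+B$ that maps $u\in[0,2^B)$ to the binary digits of $\lfloor u\rfloor$. The argument of each of its $H$-neurons differs from $u$ by an integer.*

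**Proof.** Suppose that the $j$ leading digits and the remainder $u'\in[0,2^{B-j})$ are affine functions of the current layer. Put $s=\min\{t,B-j\}$. The next layer carries these values and computes $H(u'-i2^{B-j-s})$ for $1\le i<2^s$. Every function of $\lfloor u'/2^{B-j-s}\rfloor$ is affine in these indicators. In particular, the next $s$ digits and the new remainder are affine functions of the new layer. $\square$

The third lemma is the central step. It turns an arbitrary shattered set into a table that is addressed by consecutive integers.

**Lemma 3.** *Let $V=V_b(L,r)$, $1\le t\le b$ and $w\ge w_0:=(d+1)(2b+1)$. Every map*
$$\phi:\{0,\dots,2^tV-1\}\to\{0,\dots,2^w-1\}$$
*is computed exactly by a mixed network of depth $O(Lb/t)$ and width $O(2^twr)$.*

**Proof.** Let $\mathbf z_k=(\mathbf x_k,y_k)\in G_b^{d+1}$, $0\le k<V$, be shattered by $\mathcal F(L_0,r)$, where $L_0\le L$. Each point of $G_b^{d+1}$ has a binary code of length $w_0$, and the point is an affine function of its code.

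*Reading at a known point.* Let $\Psi:\{0,\dots,V-1\}\times\{0,\dots,2^t-1\}\to\{0,1\}^w$ be arbitrary. We claim that the map
$$(\mathbf z_k,u)\mapsto\Psi(k,u) \tag{5}$$
is computed by a mixed network of depth $L_0+2$ and width $O(2^twr)$.

For each $0\le v<2^t$ and $1\le\mu\le w$, shattering provides $f_{v,\mu}\in\mathcal F(L_0,r)$ with
$$H\big(f_{v,\mu}(\mathbf x_k)-y_k\big)=\Psi_\mu(k,v)\qquad\text{for all }k.$$
Run these $2^tw$ networks in parallel on $\mathbf x_k$, while carrying $y_k$ and $u$. Layer $L_0+1$ computes all bits $\Psi_\mu(k,v)$, and also $H(u-v)$ for $0\le v\le2^t$. One further layer yields
$$\Psi_\mu(k,u)=\sum_{v=0}^{2^t-1}H\big(\Psi_\mu(k,v)+H(u-v)-H(u-v-1)-2\big).$$
This proves the claim.

*Finding the point.* We use (5) with two choices of $\Psi$.

- Let $\Psi(k,u)$ contain the code of $\mathbf z_{2^tk+u}$ whenever $2^tk+u<V$. This gives a network $P$ with $P(\mathbf z_k,u)=\mathbf z_{2^tk+u}$ for all such $k,u$.
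- Let $\Psi(k,u)$ consist of the digits of $\phi(2^tk+u)$. This gives a network $P_\phi$ with $P_\phi(\mathbf z_k,u)=\phi(2^tk+u)$.

Put $h=\lceil w_0/t\rceil+1=O(b/t)$, so that $2^tV\le2^{th}$. For an input $i<2^tV$, define
$$i_j=\lfloor i/2^{tj}\rfloor,\qquad u_j=i_{j-1}-2^ti_j.$$
Then $i_0=i$, $i_h=0$, and $i_j<V$ for $j\ge1$.

The numbers $u_1,\dots,u_h$ are the digits of $i$ in base $2^t$. We compute them by Lemma 2 and carry them along. Starting from the constant $\mathbf z_{i_h}=\mathbf z_0$, we then compute
$$\mathbf z_{i_{j-1}}=P(\mathbf z_{i_j},u_j)\quad(j=h,\dots,2),\qquad\phi(i)=P_\phi(\mathbf z_{i_1},u_1).$$
The total depth is $h+h(L_0+2)=O(Lb/t)$. The width is $O(2^twr+b)=O(2^twr)$. $\square$

**Proof of Theorem 2.** **a)** Put $N=2^tV_b(L,r)$. We may assume that $N$ exceeds a large constant, since otherwise $f=0$ suffices. Let $p_{\max}$ be the largest smoothness in $\mathcal P$, and set $B=\lceil p_{\max}\log_2N\rceil=O(b)$. Let $R$ be the smallest power of two with $R\ge\max\{a,C\}+2$.

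Call a map *cheap* if it is computed by a mixed network of depth $O(Lb/t)$ and width $O(2^tb^2r)$. A bounded number of compositions and parallel evaluations of cheap maps is cheap.

Exact multiplication of two elements of $G_{B'}$ is cheap whenever $B'=O(b)$. Indeed, Lemma 2 expresses each factor as an affine function of $O(b)$ bits. The product is affine in these bits and in their $O(b^2)$ pairwise products, and $\zeta\zeta'=H(\zeta+\zeta'-2)$ for bits $\zeta,\zeta'$.

*Step 1: One component.* Let $g:\mathbb R^K\to\mathbb R$ be $(p,C)$-smooth, with $(p,K)\in\mathcal P$. Let $M$ be the largest power of two with $M^K\le N$. Divide $[-R,R)^K$ into $M^K$ half-open cubes of side $2R/M$.

For $\mathbf u\in[-R,R)^K$, apply Lemma 2 to the numbers $2^B(u^{(k)}+R)$. Since $M\le2^B$, the following are affine functions of the resulting digits:

- the rounded vector $\bar{\mathbf u}=2^{-B}\lfloor2^B\mathbf u\rfloor$;
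- the lower corner $\mathbf v$ of the cube containing $\mathbf u$;
- the lexicographic number of that cube in $\{0,\dots,M^K-1\}$.

For $\|\mathbf j\|_1\le q$, let $g_{\mathbf j}(\mathbf v)$ be $\partial^{\mathbf j}g(\mathbf v)/\mathbf j!$, rounded down to a multiple of $2^{-B}$. Then $2^B(g_{\mathbf j}(\mathbf v)+R)$ is a nonnegative integer with $O(b)$ digits. By Lemma 3 it is a cheap function of the number of the cube. Therefore
$$\hat g(\mathbf u)=\sum_{\|\mathbf j\|_1\le q}g_{\mathbf j}(\mathbf v)\,(\bar{\mathbf u}-\mathbf v)^{\mathbf j}$$
is cheap. Taylor's formula and the Lipschitz continuity of $g$ give
$$|\hat g(\mathbf u)-g(\mathbf u)|\le c\,(M^{-p}+2^{-B})\le c\,N^{-\gamma}\qquad(\mathbf u\in[-R,R)^K). \tag{6}$$

*Step 2: Composition.* Given $m\in\mathcal H(\ell,\mathcal P)$, replace every component $g$ by $\hat g$, and call the result $\hat m$.

Suppose that all errors at some level are at most $cN^{-\gamma}$, and hence at most $1$. The approximate values at that level then lie in $[-C-1,C+1]\subset[-R,R)$. So (6) and the Lipschitz property bound the errors at the next level by another constant times $N^{-\gamma}$. By induction, $\hat m$ is cheap and $|\hat m-m|\le cN^{-\gamma}$ on $[-R,R)^d$.

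*Step 3: Removing the $H$-neurons.* The function $\hat m$ is discontinuous, so we use several shifted grids, as in [10, 15]. Fix an integer $\Gamma\ge1+\sup|S|$, and put $J=4(d\Gamma+1)$. For $0\le j<J$, define componentwise
$$\pi_j(\mathbf x)=2^{-B}\lfloor2^B\mathbf x+j/J\rfloor.$$
This map is computed on $[-a,a]^d$ by applying Lemma 2 to $2^B(x^{(k)}+R)+j/J$.

Let $D_j$ be the set of $\mathbf x\in[-a,a]^d$ for which none of the numbers $2^Bx^{(k)}+j/J$ has its fractional part in $(1-1/J,1)$. Each coordinate violates this condition for at most one $j$. Hence every $\mathbf x\in[-a,a]^d$ belongs to all but at most $d$ of the sets $D_j$.

On $D_j$, the $H$-neurons of $\pi_j$ receive no argument in $(-1/J,0)$. The remaining neurons of $\hat m\circ\pi_j$ receive only finitely many different arguments, because $\pi_j$ has finite range. Thus Lemma 1 applies to $\hat m\circ\pi_j$ on $D_j$.

Since $m$ is Lipschitz and $\pi_j$ moves each coordinate by at most $2^{-B}$, we obtain cheap networks $f_0,\dots,f_{J-1}$ that use only $\sigma$ and satisfy
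$$|f_j-m|\le\epsilon:=cN^{-\gamma}\le1\qquad\text{on }D_j.$$

*Step 4: Combining the copies.* Put $U=2^{t+1}(\Gamma+2)$. Choose $\lambda$ so large that $S^*(u)=S(\lambda u)$ satisfies $|S^*(u)-H(u)|\le1/U$ for $|u|\ge\epsilon$. For $\mathbf x\in[-a,a]^d$ and $z\in\mathbb R$, define
$$\chi(z)=S^*\Big(\sum_{j<J}S^*(f_j(\mathbf x)-z)-\frac J2\Big).$$
If $|z-m(\mathbf x)|\ge2\epsilon$, the inner sum differs from $J\cdot H(m(\mathbf x)-z)$ by at most $J/4+d\Gamma=J/2-1$. It follows that
$$|\chi(z)-H(m(\mathbf x)-z)|\le\begin{cases}1/U&\text{if }|z-m(\mathbf x)|\ge2\epsilon,\\ \Gamma&\text{otherwise.}\end{cases} \tag{7}$$

Suppose that $|z-m(\mathbf x)|\le\Delta$. With $h=2\Delta/U$, set
$$z'=z-\Delta+h\sum_{i=1}^U\chi(z-\Delta+ih).$$
If $\chi(\cdot)$ were replaced by $H(m(\mathbf x)-\cdot)$, this number would be within $h$ of $m(\mathbf x)$. At most $4\epsilon/h+1$ summands fall under the second case of (7). Hence
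$$|z'-m(\mathbf x)|\le2h+\Gamma(4\epsilon+h)=2^{-t}\Delta+4\Gamma\epsilon.$$

Start with $z=0$ and $\Delta=C$. Repeat the update $\lceil B/t\rceil$ times, each time taking the last bound as the new $\Delta$. The final error is at most $C2^{-B}+8\Gamma\epsilon\le cN^{-\gamma}$.

The numbers $\Delta$ do not depend on $\mathbf x$. Each update therefore takes two layers of $O(2^t)$ neurons, all of which apply $\sigma$ or the identity. The whole network is cheap and has no $H$-neurons. For large enough $c_4$, we can pad it with identity neurons to depth $L'$ and apply Lemma 1 on $[-a,a]^d$. This gives the required element of $\mathcal F(L',r')$.

**b)** Write $V=V_b(L,r)$, and let $M$ be the smallest power of two with $M^K>V$. Then $M\le2^b$ and $M\le2V^{1/K}$. Let $\mathbf x_i$ run through $\{0,1/M,\dots,1-1/M\}^K\times\{0\}^{d-K}\subset G_b^d$.

The pairs $(\mathbf x_i,0)$ are not shattered. So there is a set $I$ that differs from $\{i:f(\mathbf x_i)\ge0\}$ for every $f\in\mathcal F(L,r)$.

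A sum of disjoint smooth bumps gives a $(p,C)$-smooth function of the first $K$ coordinates, bounded by $1$, that equals $cM^{-p}$ at $\mathbf x_i$ for $i\in I$ and $-cM^{-p}$ at the other $\mathbf x_i$. Fix a $(p,C)$-smooth function that equals $c'u^{(1)}$ on $[-1,1]^K$ for some $c'\in(0,1]$. Applying it $\ell-1$ times, with all its arguments equal, produces an element of $\mathcal H(\ell,\mathcal P)$. Every $f\in\mathcal F(L,r)$ differs from this element by at least $(c')^{\ell-1}cM^{-p}$ at some $\mathbf x_i$. $\square$

## 4 Proof of the main result

### 4.1 An auxiliary result from empirical process theory

Put $Y'=T_\beta Y$, $Y_i'=T_\beta Y_i$ and $m'(\mathbf x)=\mathrm E\{Y'\mid\mathbf X=\mathbf x\}$. For a fixed subsample of size $k$, let $\hat R(f)$ be the average of $|f(\mathbf X_i)-Y_i'|^2$ over that subsample. The following inequality is standard, cf. [7, Chapter 7].

**Lemma 4.** *Let $\mathcal G$ be a finite set of functions bounded by $\beta$, let $\hat g$ be a random element of $\mathcal G$, and let $f$ be a fixed bounded function. Then*
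$$\mathrm E\|\hat g-m'\|^2\le\frac{64\beta^2\ln|\mathcal G|}k+2\|f-m'\|^2+2\,\mathrm E\{\hat R(\hat g)-\hat R(f)\}.$$

**Proof.** Let $Z_g=|g(\mathbf X)-Y'|^2-|m'(\mathbf X)-Y'|^2$, and let $\bar Z_g$ be its average over the subsample. For $g\in\mathcal G$,
$$\mathrm EZ_g=\|g-m'\|^2,\qquad|Z_g|\le4\beta^2,\qquad\mathrm EZ_g^2\le16\beta^2\,\mathrm EZ_g.$$
Take $u=1/(32\beta^2)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get $\mathrm Ee^{-uZ_g}\le e^{-u\mathrm EZ_g/2}$. By independence,
$$\mathrm E\exp\Big(\frac{ku}2\big(\mathrm EZ_g-2\bar Z_g\big)\Big)\le1.$$
Summing over $g$ and using Jensen's inequality gives
$$\mathrm E\max_{g\in\mathcal G}(\mathrm EZ_g-2\bar Z_g)\le\frac{64\beta^2\ln|\mathcal G|}k.$$
It remains to note that $\bar Z_{\hat g}=\bar Z_f+\hat R(\hat g)-\hat R(f)$ and $\mathrm E\bar Z_f=\|f-m'\|^2$. $\square$

### 4.2 A bound on the covering number

**Lemma 5.** *Let $\beta<2^b$, and put $\mathcal G=\{Q_b\circ T_\beta\circ f\circ Q_b:f\in\mathcal F(L,r)\}$. The elements of $\mathcal G$ are bounded by $\beta$, each is uniformly within $2^{-b}$ of the corresponding $T_\beta\circ f\circ Q_b$, and*
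$$\ln|\mathcal G|\le c\,b\,V_b(L,r).$$

**Proof.** The first two claims hold because $\pm\beta\in G_b$. For the same reason, $Q_b\circ T_\beta=T_\beta\circ Q_b$. Hence an element of $\mathcal G$ is determined by the set
$$\{(\mathbf x,y)\in G_b^{d+1}:f(\mathbf x)\ge y\}.$$
These sets form a family of VC dimension at most $V_b(L,r)$. By Sauer's lemma there are at most $(|G_b|^{d+1}+1)^{V_b(L,r)}$ of them. $\square$

### 4.3 Proof of Theorem 1

*Step 1: An oracle inequality.* We show that for large $n$, every admitted $\mathbf k=(b,L,r)$ with $b\ge\log_2n$ satisfies
$$\mathrm E\|m_n-m\|^2\le c\Big(\frac{(\ln n)^2\,b\,V_b(L,r)}n+\mathcal E(L,r)^2\Big). \tag{8}$$

Let $\Omega$ be the event that $|Y_i|\le\beta$ for all $i$. The moment assumption gives
$$\Pr(\Omega^c)\le nc_2e^{-c_1\beta^2}\le\frac cn,\qquad\|m'-m\|^2\le\mathrm E\{Y^2\mathbf 1_{\{|Y|>\beta\}}\}\le\frac cn.$$

Consider the first subsample. Fix $f\in\mathcal F(L,r)$, and put $\hat g=Q_b\circ m_{\mathbf k}$, so that $|\hat g-m_{\mathbf k}|\le1/n$. On $\Omega$, truncation does not increase the empirical risk, and therefore
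$$\hat R(\hat g)\le\hat R(m_{\mathbf k})+\frac{4\beta}n\le\hat R(f\circ Q_b)+\frac{4\beta+1}n.$$
Outside $\Omega$ we have $\hat R(\hat g)\le4\beta^2$.

For large $n$, the map $Q_b$ sends $[-a,a]^d$ into itself, and $|m\circ Q_b-m|\le c/n$ there. Apply Lemmas 4 and 5 with the comparison function $f\circ Q_b$, and take the infimum over $f$. This proves (8) with $m_{\mathbf k}$ in place of $m_n$.

Now condition on the first subsample, and apply Lemma 4 to the second subsample with the at most $n^3$ candidates in (2). On $\Omega$ we have $\hat R(m_n)\le\hat R(m_{\mathbf k})$, and always $\hat R(m_n)\le4\beta^2$. Hence
$$\mathrm E\|m_n-m'\|^2\le\frac{c(\ln n)^3}n+2\,\mathrm E\|m_{\mathbf k}-m'\|^2.$$
Since $bV_b(L,r)\ge\log_2n$, this proves (8).

*Step 2: Sizes at which the VC dimension grows slowly.* Choose $\delta\in(0,1/2)$, depending only on $A$ and $\rho$, such that
$$\rho':=\frac{(1-\delta)(1-2\delta)}{A(1+\delta)}>\rho+\delta.$$
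Put $\Lambda=2A(1+\delta)/(\delta(1-2\delta))$.

Let $n^*$ be large, and set
$$\xi=\log_2n^*,\qquad b=\lceil\xi\rceil,\qquad\omega=\lceil\log_2(c_4b^2)\rceil.$$
Let $\tau$ and $\lambda$ be positive integers, to be chosen in Step 5, that satisfy
$$\tau\ge2\omega,\qquad2^\lambda\ge2c_4b/\tau,\qquad\lambda\le\delta\tau,\qquad2A\tau\le\delta\kappa(1-\kappa)\xi. \tag{9}$$

Define $J=\lfloor(1-\delta)\kappa\xi/(A(\tau+\lambda))\rfloor$. Since $A(\tau+\lambda)\le\delta\kappa\xi$, we have
$$\frac{(1-2\delta)\kappa\xi}{A(1+\delta)}\le J\tau\le\xi. \tag{10}$$
For $0\le i,j\le J$, put $v(i,j)=\log_2V_b(2^{\lambda i},2^{\tau j})$. By (P), for large $n^*$,
$$0\le v(i,j)\le\log_2c_0+A(\lambda i+\tau j)\le\kappa\xi. \tag{11}$$

Consider the increments
$$\Delta(i,j)=v(i+1,j)-v(i,j-1)\ge0\qquad(0\le i<J,\ 1\le j\le J).$$
They telescope along each of the $2J-1$ diagonals on which $j-i$ is constant. By (11), their total is at most $2J\kappa\xi$. We can therefore fix an index $i$ with
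$$\sum_{j=1}^J\Delta(i,j)\le2\kappa\xi\le\delta\Lambda J\tau,$$
where the last inequality follows from (10).

Call $j$ *good* if $\Delta(i,j)\le\Lambda\tau$. At least $(1-\delta)J$ indices are good.

*Step 3: Bias and variance at these sizes.* For $1\le j\le J$, put $L'=2^{\lambda(i+1)}$, $r_j=2^{\tau j}$ and
$$u_j=\max_{0\le j'<j}\{v(i,j')+(j-j')\tau\}-\omega.$$
This definition, together with (11) and $A\ge1$, gives
$$u_{j+1}\ge u_j+\tau,\qquad u_j\ge v(i,j-1),\qquad j\tau-\omega\le u_j\le\kappa\xi. \tag{12}$$

Let $j'$ attain the maximum, and put $t=(j-j')\tau-\omega$. Then $\tau/2\le t\le b$. By (9) and the definition of $\omega$, Theorem 2 a) applies with $(L,r)=(2^{\lambda i},2^{\tau j'})$. It yields
$$\mathcal E(L',r_j)\le c_42^{-\gamma u_j}. \tag{13}$$

Now suppose that
$$j\text{ is good},\qquad u_j-\tau<\kappa\log_2n\le u_j,\qquad\log_2n>\delta\xi. \tag{14}$$
Then $n\le n^*$ and $\log_2n\le b\le c\ln n$. The triple $(b,L',r_j)$ lies in $\{1,\dots,n\}^3$ for large $n^*$, because (9), (10) and (12) give
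$$L'\le2^{\delta\tau J}\le n,\qquad r_j\le2^{u_j+\omega}\le n^\kappa2^{2\tau}\le n.$$

Since $j$ is good,
$$V_b(L',r_j)=2^{v(i+1,j)}\le2^{u_j+\Lambda\tau}\le2^{(\Lambda+1)\tau}n^\kappa.$$
By (13) and (3), $\mathcal E(L',r_j)^2\le c_4^2n^{\kappa-1}$. Inserting both bounds into (8), we find
$$\mathrm E\|m_n-m\|^2\le c\,(\ln n)^3\,2^{(\Lambda+1)\tau}\,n^{\kappa-1}. \tag{15}$$

*Step 4: Counting the sample sizes.* By (12), the intervals $((u_j-\tau)/\kappa,\,u_j/\kappa]$ are disjoint and lie in $(-\omega/\kappa,\xi]$. By (10), those with good $j$ have total length at least
$$(1-\delta)J\tau/\kappa\ge\rho'\xi.$$
Their parts above $\delta\xi$ therefore have total length at least $(\rho'-\delta)\xi-\omega/\kappa$.

For $y_2>y_1\ge1$ we have $\sum_{y_1<n\le y_2}1/n\ge\ln(y_2/y_1)-1/y_1$. Hence the integers $n$ that satisfy (14) for some $j$ obey
$$\sum\frac1n\ \ge\ \Big((\rho'-\delta)\xi-\frac\omega\kappa\Big)\ln2-J2^{-\delta\xi}\ \ge\ \rho\ln n^* \tag{16}$$
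for all large $n^*$.

*Step 5: Conclusion.*

**a)** Take $\lambda=\omega$ and $\tau=\lceil\omega/\delta\rceil$. Then (9) holds for large $n^*$. Under (14) we have $2^\tau\le c(\ln n)^{2/\delta}$. So (15) gives the bound in (4), with
$$\nu=3+2(\Lambda+1)/\delta$$
and a constant that does not depend on $n^*$.

Let $\mathcal N$ be the set of all $n$ for which this bound holds uniformly. By (16), its lower logarithmic density is at least $\rho$.

**b)** Fix $\eta>0$ with $2A\eta\le\delta\kappa(1-\kappa)$ and $(\Lambda+1)\eta\le\delta\varepsilon/2$. Take
$$\tau=\lfloor\eta\xi\rfloor,\qquad\lambda=\lceil\log_2(4c_4/\eta)\rceil.$$
For large $n^*$, condition (9) holds and $J\le2/\eta$. Thus the depth used in Step 3 satisfies $L'\le L^*:=\lceil2^{2\lambda/\eta}\rceil$, so it is admitted.

Under (14) we have $2^{(\Lambda+1)\tau}\le n^{\varepsilon/2}$. The claim follows from (15) and (16).

**c)** Let $b=\lceil\log_2n\rceil$, and define $\omega$ as in Step 2. Any values $\pm1$ on $k\le2^b$ collinear grid points are realized by one hidden layer of $k$ $H$-neurons. Lemma 1 therefore gives $V_b(1,2k)\ge k$.

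Let $r$ be the smallest power of two with $V_b(r,r)\ge n^\kappa$. Then $r\le4\lceil n^\kappa\rceil$. The doubling condition, or (P) if $r=1$, gives $V_b(r,r)\le cn^\kappa$.

Put $r'=2^{\omega+1}r$, which is at most $n$ for large $n$. Theorem 2 a) with $t=1$ and the doubling condition yield
$$\mathcal E(r',r')^2\le c\,n^{\kappa-1},\qquad V_b(r',r')\le c\,c_3^{\omega+1}n^\kappa\le c\,(\ln n)^{2\log_2c_3}\,n^\kappa.$$
Now (8) gives (4) for large $n$. The remaining $n\ge2$ are covered by enlarging $c$, since $|m_n-m|\le\beta+C$. $\square$
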